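# Fast Dykstra Splittings for Top-k and Isotonic Regression: a Sorting Network Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

With quadratic regularization, the relaxed top-$k$ mask of a sorted vector reduces to isotonic regression. Sander et al. (2023) solve this problem with Dykstra's algorithm, after splitting the monotone cone into two cones of disjoint pairwise constraints. That splitting needs $\Omega(n^2)$ projections in the worst case. We ask how much can be gained by choosing other pairs. For every $n$ and $\varepsilon$, we construct a splitting into $O(\log^3 n\,\log(n/\varepsilon))$ cones of the same type whose *first sweep* has entrywise error at most $\varepsilon$ on all inputs in $[0,1]^n$. For a top-$k$ mask with given $k$, $O(\log^2 n\,\log(n/\varepsilon))$ cones suffice. Conversely, for $\varepsilon\le n^{-4}$, a single sweep that is $\varepsilon$-accurate for all $k$ needs $\Omega(\log n\,\log(1/\varepsilon)/\log\log(1/\varepsilon))$ cones. The logarithmic depth of sorting networks is therefore out of reach for one sweep. Finally, without Dykstra's correction terms, any fixed sequence of such projections that converges to the exact mask for all $k$ needs $\Omega(n^2)$ steps in the worst case.

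## 1 Introduction

Relaxed top-$k$, sorting and ranking operators let gradients flow through discrete selections. Several of them amount to a sort followed by isotonic regression (Blondel et al., 2020). The pool adjacent violators (PAV) algorithm solves the second step exactly, but its memory accesses depend on the data. Sander et al. (2023) therefore proposed to run Dykstra's algorithm on

$$C_1=\{v: v_1\ge v_2,\ v_3\ge v_4,\dots\},\qquad C_2=\{v: v_2\ge v_3,\ v_4\ge v_5,\dots\}.$$

Each projection inspects fixed disjoint pairs and averages those that are out of order. They observed fast convergence on top-$k$ problems, without giving a rate.

These are the pairs of odd-even transposition sort. For sorting, better pairs reduce the depth from $n$ to $O(\log n)$. However, averaging distant entries can destroy the answer. The isotonic regression of $(0,1,1)$ is $(\frac23,\frac23,\frac23)$. Averaging the first and last entries lowers the last one to $\frac12$, and no later pairwise projection can raise it. It is thus unclear whether distant pairs help at all.

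We show that they give an exponential speedup, and we bound how large the speedup can be.

- After related work (§2) and background (§3), we prove lower bounds in §4. Pairs at bounded distance need $\Omega(n^2)$ projections. With arbitrary pairs, a single sweep that serves all $k$ at inverse-polynomial precision needs $\Omega(\log^2 n/\log\log n)$ projections (Proposition 3).
- We deduce that, without correction terms, a fixed sequence of projections converging to the exact answer for all $k$ can only use pairs at distance at most two (Corollary 1).
- In §5, we construct explicit splittings, depending on $n$ and $\varepsilon$, that reach precision $\varepsilon$ on $[0,1]^n$ in one sweep of $O(\log^3 n\,\log(n/\varepsilon))$ projections (Proposition 5).

## 2 Related work

**Rates for projection methods.** Dykstra's algorithm converges to the projection onto the intersection (Dykstra, 1983; Boyle & Dykstra, 1986), and does so linearly for polyhedra (Deutsch & Hundal, 1994). The closest quantitative work concerns decomposable submodular minimization. For $R$ components, Nishihara et al. (2014) prove the rate $1-1/(n^2R^2)$ for alternating projections. They also show that the factor $n^2$ is necessary for a cycle split into two matchings. Acceleration improves the dependence on $n$ but leaves it polynomial (Ene & Nguyen, 2015). These works take the splitting as given, whereas we optimize over it. We know of no earlier pairwise splitting of the monotone cone with a guarantee polylogarithmic in $n/\varepsilon$.

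**Averaging and sorting networks.** Pairwise averaging computes the mean of $n$ numbers in finite time exactly when $n$ is a power of two (Shi et al., 2016). We borrow two ideas from that literature: exact averaging along a hypercube, and the obstruction coming from dyadic coefficients. Quadratic lower bounds for local averaging are also classical (Olshevsky & Tsitsiklis, 2011), and Proposition 1 is a baseline of this kind. Our merge tree is the usual one from sorting networks (Batcher, 1968), where depth $O(\log n)$ is achievable (Ajtai et al., 1983).

**Parallel isotonic regression.** With general arithmetic and data-dependent memory access, isotonic regression reduces to the convex hull of sorted points, which takes logarithmic parallel time (Goodrich, 1987). Raikova (2026) gives a GPU solver based on hull merging. Our question concerns the much weaker operation used by Sander et al.

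## 3 Background

**Notation.** A vector is *sorted* if it is nonincreasing. We write $K$ for the cone of sorted vectors and $\Pi$ for the Euclidean projection onto $K$. For an interval $I$, the map $\Pi_I$ applies isotonic regression to the coordinates in $I$ and fixes the others. We write $\mathcal A_k$ for the vectors that are sorted on $\{1,\dots,k\}$ and on $\{k+1,\dots,n\}$, and we set $\mathcal A=[0,1]^n\cap\bigcup_k\mathcal A_k$.

**Relaxed top-k mask.** Let $\mathbf 1_k$ consist of $k$ ones followed by zeros. For sorted $x$ and the regularizer $\frac\lambda2\|\cdot\|_2^2$, the mask of Sander et al. is

$$y=\frac{x-\Pi(s)}{\lambda},\qquad s=x-\lambda\mathbf 1_k .$$

We always fold the linear term into the input in this way. Note that $s\in\mathcal A_k$ and $s_{k+1}-s_k\le\lambda$. Conversely, every $s\in\mathcal A$ arises from a top-$k$ problem with $\lambda=1$.

**Pooling networks.** For $i<j$, the *gate* $(i,j)$ performs

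$$(v_i,v_j)\mapsto\Big(\max\big\{v_i,\tfrac{v_i+v_j}2\big\},\ \min\big\{v_j,\tfrac{v_i+v_j}2\big\}\Big).$$

Its *length* is $j-i$. It *moves* the amount $(v_j-v_i)_+/2$ from $j$ to $i$, and it *fires* if this amount is positive. Both outputs are nondecreasing in both inputs.

A *layer* is a set $M$ of disjoint gates. It is the projection onto the *matching cone* $\{v: v_i\ge v_j\text{ for }(i,j)\in M\}$. A *pooling network* of depth $T$ is a fixed composition of $T$ layers.

**Dykstra's algorithm.** On a list of matching cones, the algorithm keeps a multiplier $\alpha\ge0$, initially zero, for each gate of each cone. A visit to the gate $(i,j)$ moves

$$\delta=\max\{-\alpha,\ (v_j-v_i)/2\}\tag{1}$$

from $j$ to $i$ and adds $\delta$ to $\alpha$. The first sweep through the list is therefore exactly a pooling network.

**Standard facts.** We use the following properties. See Barlow et al. (1972) for those concerning $\Pi$.

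- **(P1)** Gates and $\Pi$ are continuous and piecewise linear, with doubly stochastic pieces. Hence they preserve sums, keep entries within the range of the input, and are 1-Lipschitz in $\ell_1$ and $\ell_\infty$.
- **(P2)** PAV may pool adjacent violators in any order. Hence $\Pi_J\circ\Pi_I=\Pi_J$ for intervals $I\subset J$.
- **(P3)** If $s\in\mathcal A_k$ and $s_k<s_{k+1}$, then $\Pi(s)_i$ equals $\max\{s_i,\gamma\}$ for $i\le k$ and $\min\{s_i,\gamma\}$ for $i>k$. The *pooled level* $\gamma\in[s_k,s_{k+1}]$ is determined by conservation of the sum.

## 4 Lower bounds

**Short gates.** We begin with the cost of locality.

> **Proposition 1** (Short gates). Let $n$ be even, and let $s$ consist of $n/2$ zeros followed by $n/2$ ones. If all gates have length at most $\ell$, then Dykstra's algorithm, or any pooling network, needs at least $n^2/(16\ell^2)$ projections to come within $1/4$ of $\Pi(s)$ in $\ell_\infty$.

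See Appendix A.1 for a proof. This input is the top-$(n/2)$ problem with tied scores. On it, the splitting $(C_1,C_2)$ needs at least $n^2/32$ sweeps.

**Arbitrary gates.** A long gate is harmless only if the shorter pooled blocks beginning at its left end are already solved accurately. Solving such a block takes time, counted from the moment its last entry is first touched. This limits how quickly gate lengths can grow.

Let $\ell_t$ be the largest gate length in layer $t$, or zero if there is no gate. Let $\rho(t)=\sum_{t'\le t}\ell_{t'}$, with $\rho(t)=0$ for $t\le0$.

> **Proposition 2** (Long gates must wait). Let $n\ge3$, and suppose that a pooling network $\Phi$ satisfies $\|\Phi(s)-\Pi(s)\|_\infty\le\varepsilon$ for all $s\in\mathcal A$. Assume that
> $$\tau:=\Big\lfloor\log_8\frac1{6n^3\varepsilon}\Big\rfloor\ge1 .$$
> Then $\ell_t\le\rho(t-\tau)+2$ for every $t$.

> **Proposition 3** (Depth lower bound). Under the same assumptions, the depth of $\Phi$ satisfies
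> $$T\ \ge\ \max\Big\{\frac{\tau\log(n/2)}{2\log(\tau+1)},\ \log_2\frac1{3\varepsilon}\Big\}.$$
> In particular, for large $n$ and $\varepsilon\le n^{-4}$,
> $$T=\Omega\Big(\frac{\log n\,\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

Proofs are given in Appendices A.2 and A.3. For $\varepsilon=n^{-c}$ with any fixed $c>0$, we obtain $T=\Omega(\log^2n/\log\log n)$. To see this, apply the bound to the first $\min\{n,\lfloor\varepsilon^{-1/4}\rfloor\}$ coordinates and set the others to zero, so that gates touching them never fire.

**Unknown precision.** Letting $\varepsilon\to0$ in Proposition 2 excludes long gates altogether.

> **Corollary 1** (Convergent sequences are slow). Suppose that the outputs of a fixed infinite sequence of layers converge to $\Pi(s)$ for every $s\in\mathcal A$. Then every gate has length at most 2. For even $n$, the sequence needs at least $n^2/64$ layers to reach worst-case error $1/4$.

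See Appendix A.3 for a proof.

## 5 Algorithms

We now show that a prescribed precision can be reached in polylogarithmic depth.

**Growing a window.** For $s\in\mathcal A_k$, we solve the problem on a window around $k$ and enlarge the window geometrically. If the entry just beyond the window violates the order, then that entire side of the window has been pooled and is constant. We use this constant stretch as workspace.

> **Proposition 4** (Extension). Let $d\ge3$, $q=2^d$, $N=64q$ and $\eta\in(0,\frac12]$. Consider consecutive intervals $L,Z,H,R$ with $|L|\le6N$, $|Z|=N$, $|H|=q$ and $|R|=q-1$. Let $p$ be the last index of $H$. There is a pooling network $\Phi$ on their union, of depth $O(d^2+d\log(1/\eta))$, such that
> $$\|\Phi(u)-\Pi(u)\|_\infty\le\eta\,(u_p-u_{p-1})_+$$
> for every $u\in\mathcal A_{p-1}$ that is either sorted or constant on $(Z\cup H)\setminus\{p\}$.

The network is described and analyzed in Appendix A.4. It keeps the unknown pooled level $\gamma$ between a low value stored on $Z$ and a high value stored on part or all of $H$. Entries of $L$ only meet values at most $\gamma$, and entries of $R$ only meet values at least $\gamma$. Hence none of them passes its final value. The bracket around $\gamma$ then shrinks by a constant factor every $O(d)$ layers.

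**Top-k and isotonic regression.** Repeated extension solves the top-$k$ problem, and a merge tree then handles arbitrary inputs.

> **Proposition 5** (Polylogarithmic depth). Let $n\ge2$ and $\varepsilon\in(0,\frac12]$.
>
> (i) For each $1\le k<n$, there is a pooling network of depth $O(\log^2n\,\log(n/\varepsilon))$ with
> $$\|\Phi(s)-\Pi(s)\|_\infty\le\varepsilon\,(s_{k+1}-s_k)_+\qquad\text{for all }s\in\mathcal A_k .$$
> It gives the relaxed top-$k$ mask with entrywise error at most $\varepsilon$, for every sorted $x$ and every $\lambda>0$.
>
> (ii) There is a pooling network of depth $O(\log^3n\,\log(n/\varepsilon))$ with
> $$\|\Phi(s)-\Pi(s)\|_\infty\le\varepsilon\,(\max_is_i-\min_is_i)\qquad\text{for all }s\in\mathbb R^n .$$

See Appendix A.5 for a proof.

**Back to Dykstra's algorithm.** List the cones of the network in (ii), followed by $C_1$ and $C_2$. Their intersection is $K$.

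> **Corollary 2** (A fast splitting). On this list and any $s\in[0,1]^n$, Dykstra's algorithm has $\ell_\infty$ error at most $\varepsilon$ after one sweep. All later iterates have $\ell_2$ error at most $\sqrt{2n\varepsilon}$, and they converge to $\Pi(s)$.

See Appendix A.6 for a proof.

## 6 Discussion

**Tightness.** For $\varepsilon\le n^{-4}$, Propositions 3 and 5(ii) determine the optimal depth up to a factor $O(\log^2n\,\log\log(1/\varepsilon))$. We do not close this gap. Proposition 3 concerns one sweep of a splitting that serves all $k$. It does not cover networks tailored to one $k$, or later sweeps, in which multipliers can undo earlier moves.

**Scope.** We treat quadratic regularization with uniform weights, and we do not count the initial sort. The $p$-norm and magnitude operators of Sander et al. are not covered. The constants in our construction are large, and we claim no practical speedup.

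## 7 Conclusion

The quadratic worst case of the odd-even Dykstra algorithm comes from its choice of pairs. With pairs chosen for a target precision, the same update reaches that precision in polylogarithmically many projections. At inverse-polynomial precision, however, no single sweep serving all $k$ attains the logarithmic depth of sorting networks.

## A Proofs

### A.1 Short gates – Proof of Proposition 1

By (1), every move $\delta$ lies between $0$ and $(v_j-v_i)/2$, and the same holds in a network. The move therefore decreases $\|v\|_2^2$ by

$$2\delta(v_j-v_i)-2\delta^2\ge2\delta^2 .\tag{2}$$

Initially $\|v\|_2^2=n/2$. Since the sum is preserved, $\|v\|_2^2\ge n/4$ throughout. Hence $\sum\delta^2\le n/8$. There are at most $Tn/2$ moves in $T$ projections, so Cauchy–Schwarz gives $\sum|\delta|\le n\sqrt T/4$.

Consider

$$G(v)=\sum_i\Big(i-\frac{n+1}2\Big)\Big(v_i-\frac12\Big).$$

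We have $G(s)=n^2/8$ and $\Pi(s)=\frac12\mathbf 1$. If $\|v-\Pi(s)\|_\infty\le\frac14$, then $G(v)\le n^2/16$. A move changes $G$ by at most $\ell|\delta|$. Thus $\ell n\sqrt T/4\ge n^2/16$, which is the claim. ∎

### A.2 Long gates must wait – Proof of Proposition 2

Let $t_0=\max\{t-\tau,0\}$. Suppose that layer $t$ contains a gate $(i,j)$ with $j-i\ge\rho(t_0)+3$. Let $B$ be the odd element of $\{\rho(t_0)+2,\rho(t_0)+3\}$, and let $b=i+B-1$. Then $3\le B\le n$ and $i+\rho(t_0)<b<j$.

For $x\in[1-1/B,1]$, put $\gamma(x)=(B-2+x)/B\le x$ and

$$s(x)=\big(1,\dots,1,\ \underset{i}{0},\ 1,\dots,1,\ \underset{b}{x},\ \gamma(x),\dots,\gamma(x)\big)\in\mathcal A .$$

By (P3), its projection equals $1$ before $i$ and $\gamma=\gamma(x)$ from $i$ on.

**Coordinate $i$ is accurate before layer $t$.** All entries stay in $[0,1]$, so no gate touching a coordinate before $i$ fires. Coordinate $i$ therefore never decreases, and it is always at most $\gamma+\varepsilon$.

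Call a gate *crossing* if exactly one of its ends is at most $b$. The total amount moved by crossing gates equals the increase of $v_i+\dots+v_b$ over the whole run. By accuracy, this is at most $B\varepsilon$.

Let $v$ be the state just before layer $t$, and let $\varphi$ be the amount moved by crossing gates so far. The coordinates after $b$ never exceed $\gamma$, and their sum has decreased by $\varphi$. Hence $v_j\ge\gamma-\varphi$. The gate $(i,j)$ is crossing, so $(v_j-v_i)/2\le B\varepsilon-\varphi$. It follows that

$$\gamma-2B\varepsilon\le v_i\le\gamma+\varepsilon .$$

Now keep only the gates with both ends in $[i,b]$. Let $f(x)$ be the value of coordinate $i$ just before layer $t$ in this reduced network. Retained gates do not increase the $\ell_1$ distance on $[i,b]$ between the two runs. A crossing gate increases it by at most the amount it moves. Therefore $|f(x)-v_i|\le B\varepsilon$, and

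$$|f(x)-\gamma(x)|\le3B\varepsilon\qquad\text{for all }x\in[1-1/B,1].\tag{3}$$

**It cannot be accurate so soon.** We claim that, in layer $t'$, no gate with right end beyond $i+\rho(t')$ fires. Indeed, its left end lies beyond $i+\rho(t'-1)$. By induction, both ends still hold their initial values, and the input is sorted after $i$.

Consequently, after $t_0$ layers of the reduced network, coordinate $b$ equals $x$, and the other coordinates in $[i,b]$ do not depend on $x$. Only $e=t-1-t_0\le\tau-1$ further layers precede layer $t$.

Consider the coordinates as continuous piecewise affine functions of $x$. If the inputs of a gate have at most $P$ pieces each, its outputs have at most $4P$ pieces. Each output slope is an input slope or the mean of two input slopes. Thus $f$ has at most $4^e$ pieces, with slopes in $2^{-e}\mathbb Z$.

Some piece has length at least $4^{-e}/B$. Since $B\ge3$ is odd, the slope on that piece differs from $\gamma'=1/B$ by at least $2^{-e}/B$. So $f-\gamma$ varies by at least $8^{-e}/B^2$ on it. By (3),

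$$8^{-e}\le6B^3\varepsilon\le6n^3\varepsilon\le8^{-\tau},$$

which contradicts $e<\tau$. ∎

### A.3 Depth lower bound – Proofs of Proposition 3 and Corollary 1

**Proposition 3.** Summing Proposition 2 over $r\tau<t\le(r+1)\tau$ gives

$$\rho((r+1)\tau)+2\le(\tau+1)\big(\rho(r\tau)+2\big).$$

Hence $\rho(T)+2\le2(\tau+1)^{\lceil T/\tau\rceil}$.

On the input $(0,1,\dots,1)$, the last coordinate must change, because $\varepsilon<1/n$. The propagation claim in A.2 applies to this input and gives $\rho(T)\ge n-1$. Therefore

$$\lceil T/\tau\rceil\ge\frac{\log(n/2)}{\log(\tau+1)} .$$

On the input $(0,1,1,0,\dots,0)$, the first output belongs to $2^{-T}\mathbb Z$ and lies within $\varepsilon$ of $2/3$. Thus $2^{-T}\le3\varepsilon$, which is the second bound. It also implies $T\ge\tau$, so $\lceil T/\tau\rceil\le2T/\tau$, and the first bound follows.

Finally, $\varepsilon\le n^{-4}$ implies $1/(6n^3\varepsilon)\ge\varepsilon^{-1/4}/6$. Hence $\tau=\Theta(\log(1/\varepsilon))$ for large $n$. ∎

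**Corollary 1.** The finite prefixes of the sequence are 1-Lipschitz and $\mathcal A$ is compact, so the convergence is uniform. Given $t$, take a prefix of depth at least $t$ that is accurate enough to have $\tau\ge t$. Proposition 2 gives $\ell_t\le2$. Now apply Proposition 1 with $\ell=2$. ∎

### A.4 Extension – Proof of Proposition 4

No gate fires on a sorted input, so assume that $m=u_p-u_{p-1}>0$. Let $\gamma$ be the pooled level. By (P3), $\Pi(u)$ equals $\max\{u_i,\gamma\}$ on $L$, equals $\gamma$ on $Z\cup H$, and equals $\min\{u_i,\gamma\}$ on $R$.

**Mixing and flattening.** A function $f$ on $\{0,\dots,2^r-1\}$ is *cube-decreasing* if $f(x)\ge f(x+2^l)$ whenever $l<r$ and bit $l$ of $x$ is zero. Every nonincreasing function is cube-decreasing.

Index a block of $2^r$ consecutive coordinates *from the right*. To *mix bit $l$* is to apply the layer that pairs $x+2^l$ with $x$, for all $x$ whose bit $l$ is zero. On a cube-decreasing block, this replaces every pair by its mean and leaves the block cube-decreasing. Mixing all $r$ bits therefore replaces the block by its mean. We call this *flattening*.

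**Layout.** Index $H$ from the right, so that $H[0]=p$, and let $H_r=\{H[x]:x<2^r\}$. Cut $R$, from left to right, into shells $S_0,\dots,S_{d-1}$ with $|S_l|=2^l$. Index each shell *from the left*. Cut $L$ into at most six intervals of length at most $N$, called pieces.

**Invariants.** A state $v$ is *safe* if it has the same sum as $u$ and

$$u_i\le v_i\le\max\{u_i,\gamma\}\ \text{ on }L,\qquad \min\{u_i,\gamma\}\le v_i\le u_i\ \text{ on }R .$$

Three kinds of gates preserve safety:

- gates inside $Z\cup H$;
- gates between $L$ and an entry of $Z$ that is at most $\gamma$;
- gates between $R$ and an entry of $H$ that is at least $\gamma$.

A safe state is *$r$-regular with levels $g<h$* if it equals $h$ on $H_r$ and $g$ on the rest of $Z\cup H$, each shell is cube-decreasing, and each piece of $L$ is sorted. For such a state, put

$$\Delta=h-g,\qquad a=\min_{L\cup Z}v,\qquad A=\max_{H\cup R}v .$$

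The input $u$ is $0$-regular, with $a=g$, $A=h$ and $\Delta=m$.

> **Lemma 1** (Locating $\gamma$). In an $r$-regular state:
>
> (a) $\|v-\Pi(u)\|_\infty\le A-a$;
>
> (b) $\gamma\le g+(A-g)/32$;
>
> (c) if $r=d$ and $g-a\le\Delta/768$, then $\gamma\ge g+\Delta/1024$.

*Proof.* By safety, $\Pi(u)_i-v_i$ equals $(\gamma-v_i)_+$ on $L$ and $-(v_i-\gamma)_+$ on $R$. Since $v$ and $\Pi(u)$ have the same sum, $\gamma$ is the zero of the strictly increasing function

$$F(z)=\sum_{i\in L}(z-v_i)_++\sum_{i\in Z\cup H}(z-v_i)-\sum_{i\in R}(v_i-z)_+ .$$

We have $F(a)\le0\le F(A)$. Hence $\gamma\in[a,A]$, and (a) follows.

At $z=g+(A-g)/32$, the block $Z$ contributes $2q(A-g)$. Each of the $2q-1$ coordinates of $H\cup R$ contributes at least $-(A-g)$. So $F(z)\ge0$, proving (b).

Under the assumptions of (c), at $z=g+\Delta/1024$,

$$F(z)\le q\Delta\Big(\frac{384}{768}+\frac{384+64+1}{1024}-1\Big)<0 .\qquad∎$$

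**Right pass of order $r\ge1$.** For $l=0,\dots,r-1$ in turn, apply the gates $(H[x],S_l[x])$ for $x<2^l$, and then mix bit $l$ of $H_{l+1}$. Finally, flatten $H_r$. This takes $3r$ layers. Below, primes denote values after a pass.

> **Lemma 2** (Right pass). Start from an $r$-regular state with $h\ge\gamma$. Let $A_r$ be the maximum over $H\cup S_0\cup\dots\cup S_{r-1}$, and let $\mu$ be the minimum over $S_{r-1}$. The pass gives an $r$-regular state, unchanged on $L\cup Z$, with
> $$h'\ge h,\qquad A_r'\le h+\tfrac23(A_r-h),\qquad h'-g\ge\tfrac14(\mu-g).$$

*Proof.* Put $E=A_r-h\ge0$. We show by induction that, before step $l$, the block $H_r$ is cube-decreasing, equals $h$ outside $H_l$, and has values in $[h,h+E/3]$. This holds for $l=0$.

The exchange with $S_l$ is safe because $h\ge\gamma$. Gate outputs are nondecreasing in both inputs, so $H_l$ and $S_l$ remain cube-decreasing. The entries of $H_l$ only increase, so $H_r$ remains cube-decreasing too. Both outputs of each gate are at most $h+\frac12(E/3+E)=h+2E/3$. Mixing bit $l$ averages each entry of $H_l$ with $h$, which restores the bound $h+E/3$.

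This completes the induction and proves regularity and the first two inequalities. After the last exchange, half of the entries of $H_r$ are at least $(g+\mu)/2$, and the others are at least $g$. Their mean is $h'$, which gives the third inequality. ∎

**Left pass.** For each piece $P$ of $L$ in turn, pair the $x$-th entry of $P$ from the right with the $x$-th entry of $Z$ from the left, for $1\le x\le|P|$. Then flatten $Z$ before moving to the next piece. This takes $O(d)$ layers.

> **Lemma 3** (Left pass). Start from a $d$-regular state with $g\le\gamma$. The pass gives a $d$-regular state, unchanged on $H\cup R$, with
> $$g'\le g,\qquad a'\ge g-\tfrac{127}{128}(g-a),\qquad g'-a'\le\tfrac12(g-a).$$

*Proof.* Suppose that $Z$ has level $z\in[a,g]$ when $P$ is processed. The exchange is safe because $z\le\gamma$. By monotonicity of the gate, $P$ stays sorted and $Z$ becomes nondecreasing from left to right. Flattening therefore applies, and the new level lies in $[(a+z)/2,z]$.

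There are at most six pieces, so $a+(g-a)/64\le g'\le g$. After its exchange, every entry of $P$ is at least $(a+z)/2\ge(a+g')/2$. Thus $a'\ge(a+g')/2$, and the two remaining inequalities follow. ∎

**The network.** We combine the two passes as follows.

> **Algorithm 1** (Extension network)
>
> *Initialization.* Mix bit $0$ of $H_1$. For $r=1,\dots,d-1$, perform three right passes of order $r$, then mix bit $r$ of $H_{r+1}$.
>
> *Contraction.* Repeat $\lceil2048\ln(1/\eta)\rceil$ times:
> 1. Pair the last $q/8$ entries of $Z$ with the first $q/8$ entries of $H$. Flatten $Z$ and flatten $H$.
> 2. Perform one right pass of order $d$.
> 3. Perform two left passes.

The gates do not depend on $u$, and the depth is $O(d^2+d\log(1/\eta))$.

**Analysis of the initialization.** Mixing bit $r$ of $H_{r+1}$ turns an $r$-regular state into an $(r+1)$-regular one. It keeps $g$ and halves $\Delta$.

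We claim that, on reaching order $r\ge1$, the shells $S_l$ with $l\ge r-1$ are untouched and $A-g\le8\Delta$. For $r=1$, this holds because $A-g\le m=2\Delta$.

Assume the claim for some $r<d$. Lemma 1(b) gives $\gamma\le g+\Delta/4\le h$. Right passes never lower $h$, so Lemma 2 applies to all three. Let $\tilde h$ and $\tilde\Delta\ge\Delta$ be the resulting level and gap. Each pass multiplies $A_r-h$ by at most $2/3$. Hence the entries of $S_0,\dots,S_{r-1}$ are at most

$$\tilde h+\big(\tfrac23\big)^3\,7\Delta\le g+4\tilde\Delta .$$

The input is sorted on $R$, so entries of later shells are at most the original minimum $\mu$ of $S_{r-1}$. Lemma 2, applied to the first pass, gives $\mu\le g+4\tilde\Delta$. Thus $A-g\le4\tilde\Delta$. Halving the gap proves the claim for $r+1$.

The initialization never touches $L\cup Z$, so $a=g$ throughout. It therefore ends in a $d$-regular state with $A-a\le m$ and

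$$A-g\le8\Delta,\qquad g-a\le\Delta/768 .\tag{4}$$

**Analysis of the contraction.** Consider a repetition that starts from a $d$-regular state satisfying (4).

After the exchange in step 1, both $Z$ and $H$ are nondecreasing from left to right. Flattening gives a $d$-regular state with

$$g_1=g+\frac{\Delta}{1024},\qquad h_1=h-\frac\Delta{16},\qquad\Delta_1=\frac{959}{1024}\,\Delta .$$

This step neither lowers $a$ nor raises $A$. Lemma 1, applied to the state before the step, gives

$$g_1\le\gamma\le g+\Delta/4\le h_1 .$$

Hence Lemmas 2 and 3 apply to steps 2 and 3. Primes now denote values at the end of the repetition. We have $\Delta'\ge\Delta_1$ and

$$A'-h'\le\tfrac23\big(7+\tfrac1{16}\big)\Delta\le7\Delta_1,\qquad g'-a'\le\tfrac14\big(\tfrac1{768}+\tfrac1{1024}\big)\Delta\le\frac{\Delta_1}{768}.$$

So (4) is restored.

The same lemmas give $A'\le h_1+\frac23(A-h_1)$ and $a'\ge g_1-\frac{127}{128}(g_1-a)$, since the second left pass does not lower $a$. Put $D=A-a$. As $\Delta_1\le\frac{15}{16}D$,

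$$A'-a'\le\Delta_1+\tfrac{127}{128}(D-\Delta_1)\le\big(1-\tfrac1{2048}\big)D .$$

After all repetitions, $A-a\le\eta m$. Lemma 1(a) concludes the proof. ∎

### A.5 Polylogarithmic depth – Proof of Proposition 5

**Part (i).** Sorted inputs are fixed by every network, so assume that $m=s_{k+1}-s_k>0$.

Pad $s$ on the left with copies of its maximum and on the right with copies of its minimum. By (P3), this does not change the projection on the original coordinates. Gates touching the padding never fire and can be deleted. We may thus use windows $W=(k-w_L,\,k+w_R]$ that extend beyond the array.

*First window.* Take $w_L=w_R=519$, so that $w=|W|$ is a constant. Alternate the odd and even layers of adjacent gates on $W$. By (P2), these leave $v^\star=\Pi_W(s)$ unchanged as the projection of the current state $v$.

Let $\beta$ be the largest value of $(v_{i+1}-v_i)_+$ within $W$. Comparing $v$ with its running minimum on $W$ gives $\|v-v^\star\|_2\le w^{3/2}\beta$.

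Let $e_1,e_2$ be the Euclidean lengths of the next two steps. The pair attaining $\beta$ is in order after one of them, so $\beta\le2(e_1+e_2)$. Both steps project onto convex sets containing $v^\star$. They therefore reduce $\|v-v^\star\|_2^2$ by at least

$$e_1^2+e_2^2\ge\frac{\beta^2}8\ge\frac{\|v-v^\star\|_2^2}{8w^3}.$$

Initially $\beta=m$. Hence $O(\log(1/\eta))$ layers compute $\Pi_W(s)$ within $\eta m$.

*Extensions.* We always extend the shorter side, and we maintain a ratio of at most 2 between the sides. Reversing the coordinates and changing their signs maps gates to gates and commutes with $\Pi$. It therefore suffices to treat $w_R\le w_L\le2w_R$.

Let $q\ge8$ be the largest power of two with $65q-1\le w_R$, so that $w_R<130q-1$. Let $W'$ extend $W$ by $q$ positions on the right. Put $p=k+w_R+1$, and partition $W'$ into $L,Z,H,R$ as in Proposition 4. Then $Z\cup H$ lies after $k$, and

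$$|L|=w_L+w_R-(65q-1)\le325q\le6N .$$

Consider the ideal input $u=\Pi_W(s)$, restricted to $W'$. It is sorted before $p$ and from $p$ on. Let $\gamma_W$ be the pooled level on $W$. If

$$s_p=u_p>u_{p-1}=\min\{s_{p-1},\gamma_W\},$$

then $\gamma_W<s_p\le s_i$ for all $k<i<p$. In that case $u$ is constant on these positions, and $u_p-u_{p-1}\le m$. Proposition 4 and (P2) therefore give a network mapping $\Pi_W(s)$ to within $\eta m$ of $\Pi_{W'}(s)$.

*Total cost.* Each extension multiplies the shorter side by a factor between $1+1/130$ and $2$, which preserves the ratio condition. After $J=O(\log n)$ stages, including the first window, the window covers the array. All windows have size $O(n)$.

By (P1), errors from successive stages add up to at most $J\eta m$. Taking $\eta=\varepsilon/J$ gives depth

$$O\big(J\,(\log^2n+\log n\,\log(J/\varepsilon))\big)=O(\log^2n\,\log(n/\varepsilon)).$$

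The statement about masks follows from $m\le\lambda$.

**Part (ii).** Pad on the right with the minimum until $n$ is a power of two. By (P2), we obtain $\Pi(s)$ by projecting on all dyadic intervals of length $2$, then of length $4$, and so on.

In this exact computation, each interval receives two sorted halves, with a jump of at most $\max s-\min s$ between them. Replace each projection by the network of part (i) with precision $\varepsilon/\log_2n$. Intervals of the same length are disjoint, so their networks run in parallel. By (P1), the errors add over the $\log_2n$ levels. This gives the stated accuracy and depth. ∎

### A.6 A fast splitting – Proof of Corollary 2

Let $v^\star=\Pi(s)$. The first sweep applies $\Phi$ and then two layers that fix $v^\star$. By (P1), its error is at most $\varepsilon$.

Every iterate has the form $v=s+\sum\alpha\,(\mathbf e_i-\mathbf e_j)$, where the sum runs over all gates and the multipliers are nonnegative. Since $K$ is a cone, $\langle s-v^\star,v^\star\rangle=0$. Therefore

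$$\langle v-v^\star,v^\star\rangle=\sum\alpha\,(v_i^\star-v_j^\star)\ge0 .$$

By (2), $\|v\|_2$ never increases. Every iterate after the first sweep thus satisfies

$$\|v-v^\star\|_2^2\le\|v\|_2^2-\|v^\star\|_2^2\le\|\Phi(s)\|_2^2-\|v^\star\|_2^2\le2n\varepsilon .$$

Finally, Dykstra's algorithm on finitely many closed convex sets with nonempty intersection converges to the projection onto that intersection (Boyle & Dykstra, 1986). Here the intersection is $K$. ∎
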